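# Differentially Private Stochastic Coordinate Descent: A Short Proof of a Corrected Utility Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we look for a simple proof of the utility guarantee for DP-SCD, the private coordinate descent algorithm of Damaskinos et al. (2021). The guarantee turns out to be false as printed: on an instance with $N$ examples that meets all its hypotheses, it fails by a factor of order $N$. We give a short, self-contained proof of a corrected guarantee under the same hypotheses. The argument rests on one identity and on the fact that a scaled coordinate update is an exact minimizer over an interval. For the original algorithm, our noise term is tight within a factor of four on ridge regression. If the dual vector is kept secret and left unperturbed, the same proof gives the full claimed rate for all convex smooth losses, and the output remains private.

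## 1 Introduction

Stochastic coordinate descent (SCD) trains generalized linear models without a learning rate. Its dual form maintains a vector $\alpha$, with one entry per example, and an auxiliary vector $v=X\alpha$. DP-SCD (Damaskinos et al. 2021) obtains differential privacy (DP) by limiting the size of each update and adding independent noise to both vectors.

The main theorem of that work bounds the expected dual suboptimality. Its proof goes through the duality gap, the Fenchel–Young equality and the analysis of a distributed method. This leads to our question: *Does the utility of DP-SCD follow from strong convexity alone?*

It does, but the statement must first be repaired. **We do not prove the theorem as printed, because it is false.** Either the bound or one step of the algorithm has to change, and our proof covers both repairs at once.

**Contributions.**

- We prove a corrected guarantee under the original hypotheses (Theorem 2). The proof consists of one lemma, a variance computation and a geometric sum. It uses no duality gap and no external convergence result.
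- We recover the claimed rate, without its logarithmic factor, when no noise is added to $\alpha$ (Corollary 1). This variant is private provided that $\alpha$ is not released (Theorem 1).
- We refute the printed statement, and show that no private algorithm releasing $\alpha$ attains its rate on ridge regression (§5).

## 2 Preliminaries

### 2.1 Setup

The data matrix $X\in\mathbb R^{M\times N}$ has columns $x_j$ of unit Euclidean norm. The losses $\ell_j$ are convex and $1/\mu$-smooth, and $\lambda>0$. The training objective is
$$\mathcal F(\theta)=\frac1N\sum_{j=1}^N\ell_j(x_j^\top\theta)+\frac\lambda2\|\theta\|^2 .$$

### 2.2 The Dual Problem

Let $h_j(a)=\ell_j^*(-a)$, where $\ell_j^*$ is the convex conjugate. Each $h_j$ is closed and $\mu$-strongly convex, and may take the value $+\infty$. The dual objective and the dual suboptimality are
$$\mathcal F^*(\alpha)=\frac1N\sum_{j=1}^Nh_j(\alpha_j)+\frac{\|X\alpha\|^2}{2\lambda N^2},\qquad \mathcal S(\alpha)=\mathcal F^*(\alpha)-\mathcal F^*(\alpha^\star),$$
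where $\alpha^\star$ minimizes $\mathcal F^*$. Thus $N\mathcal S$ is $\mu$-strongly convex. The primal minimizer is $\theta^\star=X\alpha^\star/(\lambda N)$, and $\alpha_j^\star=-\ell_j'(x_j^\top\theta^\star)$.

As in the original analysis, $\mathcal S(0)$ is treated as a finite constant. It is finite exactly when the losses are bounded below.

### 2.3 Differential Privacy

Datasets are adjacent if one is obtained from the other by replacing one record $(x_j,\ell_j)$. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in A]\le e^\epsilon\Pr[\mathcal M(D')\in A]+\delta$ for all adjacent $D,D'$ and all events $A$.

Only the privacy analysis needs outside results. These are three facts on zero-concentrated DP (zCDP) from Bun and Steinke (2016, Lemmas 2.5 and 2.3, Proposition 1.3):

- Adding $\mathcal N(0,\tau^2I)$ to a function of Euclidean sensitivity $\Delta$ is $\Delta^2/(2\tau^2)$-zCDP.
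- The zCDP parameters add under adaptive composition.
- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.

## 3 Differentially Private Stochastic Coordinate Descent

Given a mini-batch size $L$, a scaling factor $C$ and a noise magnitude $\sigma$, put
$$q=\frac LN,\qquad b=\frac{L}{\lambda N},\qquad s=\frac{\mu}{\mu+b},\qquad \tau^2=2C^2\sigma^2 .$$
We give the noise on $\alpha$ its own level $\nu$. The choice $\nu=\tau$ is exactly DP-SCD. We call the choice $\nu=0$ *hidden-dual DP-SCD*.

> **Algorithm 1.** Start from $\alpha_0=0$ and $v_0=0$. For $t=0,\dots,T-1$:
>
> 1. Draw a uniformly random set $\mathcal B_t\subseteq[N]$ of size $L$.
> 2. For $j\in\mathcal B_t$, compute $\zeta_j=\arg\min_z\big\{h_j(\alpha_{t,j}+z)+\frac{x_j^\top v_t}{\lambda N}z+\frac b2z^2\big\}$.
> 3. Scale: $\bar\zeta_j=\zeta_j/\max(1,|\zeta_j|/C)$.
> 4. Update: $\hat\alpha_t=\alpha_t+\sum_{j\in\mathcal B_t}\bar\zeta_j\mathbf e_j$.
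> 5. Perturb: $\alpha_{t+1}=\hat\alpha_t+\eta_t$ and $v_{t+1}=v_t+X(\hat\alpha_t-\alpha_t)+\xi_t$.
>
> Return $\theta_T=v_T/(\lambda N)$.

Here $\xi_t\sim\mathcal N(0,\tau^2I_M)$, while $\eta_t$ has $\mathcal N(0,\nu^2)$ entries on $\mathcal B_t$ and zeros elsewhere. All draws are independent. We write $\tilde\alpha_t$ for the result of Step 4 with $\zeta_j$ in place of $\bar\zeta_j$.

**The original statement.** Damaskinos et al. measure the effect of scaling by a number $\kappa\in[0,1)$, defined by the requirement
$$\mathbb E\,\mathcal S(\hat\alpha_t)\le(1-\kappa)\,\mathbb E\,\mathcal S(\tilde\alpha_t)+\kappa\,\mathbb E\,\mathcal S(\alpha_t)\qquad(t<T).\tag{K}$$
Their theorem assumes that $L$ and $C$ are chosen so that $L(2(1-\kappa)\mu\lambda-1)>\mu\lambda N$. Since $qs=\mu\lambda L/(\mu\lambda N+L)$, this is the same as
$$(1-\kappa)\,qs>\tfrac12 .\tag{H}$$
Because $L\le N$, condition (H) forces $q>1/2$ and $\mu\lambda>1$.

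They take $\epsilon=O(q^2T)$ and $\sigma^2$ of order $q^2T\log(1/\delta)/\epsilon^2$. For $\nu=\tau$ and $T$ of order $\log(1/U)$, they claim
$$\mathbb E\,\mathcal S(\alpha_T)=O\Big(U\log\frac{\lambda N\epsilon}{L}\Big),\qquad\text{where } U:=\frac{L^3\log(1/\delta)}{\lambda N^4\epsilon^2}.\tag{1}$$

### 3.1 Privacy Analysis

The original threat model lets the adversary see $\alpha_t$. In the hidden-dual variant, $\alpha_t$ must stay secret along with the data. The mini-batches and auxiliary vectors may all be published.

**Theorem 1** (Privacy of hidden-dual DP-SCD). *Let $\nu=0$ and $\sigma^2=4T(\epsilon+\log(1/\delta))/\epsilon^2$. Then the transcript $(\mathcal B_t,v_{t+1})_{t<T}$, and hence $\theta_T$, is $(\epsilon,\delta)$-DP.*

*Proof.* Fix the transcript so far and the current mini-batch. By induction on $t$, both $\alpha_{t,j}$ and $\bar\zeta_j$ are then functions of record $j$ alone. Replacing one record changes at most one term of $\sum_{j\in\mathcal B_t}\bar\zeta_jx_j$, so this sum has sensitivity at most $2C$. The transcript is therefore $\rho$-zCDP with $\rho=T/\sigma^2$. Our choice of $\sigma$ gives $\sqrt\rho\le\sqrt{\epsilon+\log(1/\delta)}-\sqrt{\log(1/\delta)}$, which is equivalent to $\rho+2\sqrt{\rho\log(1/\delta)}\le\epsilon$. ∎

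Under (H), this $\sigma$ has the same order as the original one whenever $\epsilon=O(\log(1/\delta))$.

## 4 Convergence Analysis

We keep the original division of an iteration into an update step and a perturbation step. We do not use consistency of $v$ and $X\alpha$ in expectation. Their difference only adds a linear term to each subproblem, and strong convexity bounds the cost of that term for every realization of the noise.

### 4.1 Update Step

**Lemma 1** (Update step). *Fix any state $(\alpha,v)$ with $\mathcal S(\alpha)<\infty$, and let $g=X^\top(v-X\alpha)/(\lambda N)$. Let $C\in(0,\infty]$ and $\gamma\in[0,s]$ satisfy $\gamma\|\alpha^\star-\alpha\|_\infty\le C$. Then Steps 1–4 give*
$$\mathbb E_{\mathcal B}\,\mathcal S(\hat\alpha)\le(1-q\gamma)\,\mathcal S(\alpha)+\frac{\|g\|^2}{2\mu N}.$$

*Proof.* Put $\phi_j(z)=h_j(\alpha_j+z)-h_j(\alpha_j)+\frac{x_j^\top X\alpha}{\lambda N}z+\frac b2z^2$. Expanding the square in $\mathcal F^*$ gives, for every $z\in\mathbb R^N$,
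$$N\big[\mathcal S(\alpha+z)-\mathcal S(\alpha)\big]=\sum_j\phi_j(z_j)+\frac{\|Xz\|^2-L\|z\|^2}{2\lambda N}.\tag{2}$$

If $z$ has at most $L$ nonzero entries, the last term is nonpositive by Cauchy–Schwarz. Steps 2–3 define $\bar\zeta_j$ for every $j$ without reference to $\mathcal B$. Each $j$ is sampled with probability $q$, and $\phi_j(0)=0$. Hence
$$N\big[\mathbb E_{\mathcal B}\,\mathcal S(\hat\alpha)-\mathcal S(\alpha)\big]\le q\sum_j\phi_j(\bar\zeta_j).\tag{3}$$

The number $\zeta_j$ minimizes the $\mu$-strongly convex function $z\mapsto\phi_j(z)+g_jz$ on $\mathbb R$. Its projection $\bar\zeta_j$ onto $[-C,C]$ therefore minimizes that function on $[-C,C]$. So for $|z_j|\le C$,
$$\phi_j(\bar\zeta_j)\le\phi_j(z_j)+g_j(z_j-\bar\zeta_j)-\frac\mu2(z_j-\bar\zeta_j)^2\le\phi_j(z_j)+\frac{g_j^2}{2\mu}.\tag{4}$$

Choose $z=\gamma(\alpha^\star-\alpha)$. By (2) and the strong convexity of $N\mathcal S$,
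$$\begin{aligned}\sum_j\phi_j(z_j)&\le N\big[\mathcal S(\alpha+z)-\mathcal S(\alpha)\big]+\frac b2\|z\|^2\\&\le-\gamma N\mathcal S(\alpha)+\frac\gamma2\big(b\gamma-\mu(1-\gamma)\big)\|\alpha^\star-\alpha\|^2 .\end{aligned}$$
The last term is nonpositive because $\gamma\le s$. Combining this with (3), (4) and $q\le1$ proves the lemma. ∎

### 4.2 Perturbation Step

The noise has two effects. First, it separates the two vectors:
$$v_t-X\alpha_t=\sum_{k<t}(\xi_k-X\eta_k).\tag{5}$$
The summands are independent and centred, and each has variance at most $\tau^2+L\nu^2$ along any unit vector. At iteration $t$, the vector $g$ of Lemma 1 thus satisfies
$$\frac{\mathbb E\|g_t\|^2}{2\mu N}\le\frac{t(\tau^2+L\nu^2)}{2\mu\lambda^2N^2}.\tag{6}$$

Second, the noise raises the objective directly. With $Z\sim\mathcal N(0,1)$, let
$$J=\sup\big\{\mathbb E\,h_j(a+\nu Z)-h_j(a)\;:\;j\in[N],\ h_j(a)<\infty\big\}\in[0,\infty].$$
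Given $\hat\alpha_t$ and $\mathcal B_t$, the noise $\eta_t$ is centred, touches $L$ coordinates and has $\mathbb E\|X\eta_t\|^2=L\nu^2$. Therefore
$$\mathbb E\,\mathcal S(\alpha_{t+1})\le\mathbb E\,\mathcal S(\hat\alpha_t)+\frac{L\nu^2}{2\lambda N^2}+qJ.\tag{7}$$

**Theorem 2** (Utility guarantee). *Let the losses be convex and $1/\mu$-smooth, and let $\kappa$ satisfy (K) and (H). Then for every $\nu\ge0$,*
$$\mathbb E\,\mathcal S(\alpha_T)\le2^{-T}\mathcal S(0)+\frac{T(\tau^2+L\nu^2)}{\mu\lambda^2N^2}+\frac{L\nu^2}{\lambda N^2}+2qJ.$$

*Proof.* We may assume $J<\infty$. Let $R$ be the sum of the last three terms. Lemma 1 with $C=\infty$ and $\gamma=s$ bounds $\mathbb E\,\mathcal S(\tilde\alpha_t)$. Inserting this bound into (K) and using (6), (7) and (H) gives, inductively,
$$\mathbb E\,\mathcal S(\alpha_{t+1})\le\big(1-(1-\kappa)qs\big)\,\mathbb E\,\mathcal S(\alpha_t)+\frac R2\le\frac{\mathbb E\,\mathcal S(\alpha_t)+R}{2}<\infty .$$
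Summing the geometric series finishes the proof. ∎

The two choices of $\nu$ give the two repairs of (1).

**Corollary 1** (The claimed rate, with a hidden dual). *In Theorem 2, let $\nu=0$, $\delta\le1/2$, $\epsilon=O(T)$ and $0<\log_2(1/U)\le T=O(\log(1/U))$. Take $\sigma$ either as in the original statement or as in Theorem 1. Then*
$$\mathbb E\,\mathcal S(\alpha_T)\le U\,\mathcal S(0)+O\Big(\frac{C^2}{\mu}\,U^2\log^5\frac1U\Big)=O(U).$$

*Proof.* Here $J=0$, so the bound of Theorem 2 is $2^{-T}\mathcal S(0)+2C^2\sigma^2T/(\mu\lambda^2N^2)$. Both choices of $\sigma$ satisfy $\sigma^2=O(T^2\log(1/\delta)/\epsilon^2)$. Since $q>1/2$, we also have $1/(\lambda N)\le8U\epsilon^2/\log(1/\delta)$. The second term is thus $O(C^2T^3\epsilon^2U^2/\mu)=O(C^2T^5U^2/\mu)$. Finally, $U\log^5(1/U)$ is bounded on $(0,1)$. ∎

This is (1) without the factor $\log(\lambda N\epsilon/L)$. It requires no Lipschitz assumption and does not depend on $M$. Appendix A shows that an explicit choice of $C$ can replace (K).

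**Corollary 2** (The corrected rate for DP-SCD). *In Theorem 2, let $\nu=\tau$ and $2T<N$, and suppose that every $h_j$ is $\beta$-smooth. Then*
$$\mathbb E\,\mathcal S(\alpha_T)\le2^{-T}\mathcal S(0)+4\beta qC^2\sigma^2 .$$

*Proof.* Smoothness gives $2qJ\le\beta q\tau^2$. Since $1/\lambda<\mu\le\beta$, the two middle terms of Theorem 2 sum to at most $\mu q\tau^2(2T+1)/N\le\beta q\tau^2$. ∎

**Remark** (The returned model). Under (H), $\mathcal F$ is $2\lambda$-smooth, so $\mathcal F(\theta_T)-\mathcal F(\theta^\star)\le\|v_T-X\alpha^\star\|^2/(\lambda N^2)$. Optimality of $\alpha^\star$ gives $\|X(\alpha-\alpha^\star)\|^2\le2\lambda N^2\mathcal S(\alpha)$. Together with (5), these yield
$$\mathbb E\,\mathcal F(\theta_T)-\mathcal F(\theta^\star)\le4\,\mathbb E\,\mathcal S(\alpha_T)+\frac{2T(M\tau^2+L\nu^2)}{\lambda N^2}.$$
The dual guarantee therefore transfers to the output, although the dimension $M$ reappears.

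## 5 Lower Bounds

This section shows that a repair was necessary. None of it is needed for the proofs above.

**Proposition 1** (Cost of perturbing $\alpha$). *For $\nu=\tau$, every instance and every $T\ge1$,*
$$\mathbb E\,\mathcal S(\alpha_T)\ge\mu qC^2\sigma^2 .$$
*For the logistic loss, $\mathbb E\,\mathcal S(\alpha_T)=\infty$.*

*Proof.* Strong convexity gives $\mathcal S(\alpha_T)\ge\frac\mu{2N}\|\alpha_T-\alpha^\star\|^2$. The last noise vector is conditionally centred, so $\mathbb E\|\alpha_T-\alpha^\star\|^2\ge L\tau^2$. For the logistic loss, $h_j$ is finite only on a bounded interval, which a Gaussian leaves with positive probability. ∎

Ridge regression has $\beta=\mu$, so the noise term of Corollary 2 is tight there within a factor of four. To refute (1), it remains to exhibit an instance that satisfies its hypotheses, including (K).

**Proposition 2** (Counterexample). *Let $X=I_N$, $L=N$, $\lambda=C=3$, $\nu=\tau$ and*
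$$\ell_j(z)=z\operatorname{arsinh}z-\sqrt{1+z^2}+1 .$$
*These losses are convex and $1$-smooth. For every $\sigma>0$ and $1\le T\le N$, conditions (K) and (H) hold with $\kappa=1/4$, and $\mathbb E\,\mathcal S(\alpha_T)\ge9\sigma^2$.*

Take $\epsilon=1$ and fix $\delta$. Then (1) asserts $\mathbb E\,\mathcal S(\alpha_T)=O(1/N)$. But $q=1$, so $\sigma$ stays bounded away from zero as $N$ grows. Hence (1) is false.

*Proof.* We have $\ell_j''(z)=(1+z^2)^{-1/2}$ and $h_j(a)=h(a):=\cosh a-1$. Thus $\mu=1$, $s=3/4$ and $(1-\kappa)qs=9/16$, which gives (H). The lower bound is Proposition 1.

We now check (K). Here $\alpha^\star=0$ and $\mathcal S(\alpha)=\frac1N\sum_jf(\alpha_j)$, where $f(a)=h(a)+a^2/(6N)$. All expectations below are finite, because the scaled updates are bounded and the noise is Gaussian. At $t=0$ both sides of (K) vanish, so let $1\le t<N$.

We have $h\le f\le2h$. Since $h(a)=2\sinh^2(a/2)$, we also have $h(a+3)\ge e^3h(a)$ for $a\ge0$. So $f(a)\le f(a+3)/8$ for $a\ge0$. We claim that
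$$f(a+\bar\zeta)\le f(a+\zeta)+f(a)/8\qquad\text{for all real }a,\zeta .$$
By symmetry, only the case $\zeta>3=\bar\zeta$ needs checking. If $a+3\ge0$, then $f(a+3)\le f(a+\zeta)$. Otherwise $|a+3|=|a|-3$, and $f(a+3)\le f(a)/8$. Averaging the claim over the coordinates gives
$$\mathcal S(\hat\alpha_t)\le\mathcal S(\tilde\alpha_t)+\tfrac18\mathcal S(\alpha_t).$$

Lemma 1 and (6) give $\mathbb E\,\mathcal S(\tilde\alpha_t)\le\frac14\mathbb E\,\mathcal S(\alpha_t)+\tau^2/9$. Proposition 1 gives $\mathbb E\,\mathcal S(\alpha_t)\ge\tau^2/2$. Hence $\mathbb E\,\mathcal S(\tilde\alpha_t)\le\frac12\mathbb E\,\mathcal S(\alpha_t)$, and so
$$\mathbb E\,\mathcal S(\hat\alpha_t)\le\tfrac34\,\mathbb E\,\mathcal S(\tilde\alpha_t)+\big(\tfrac18+\tfrac18\big)\,\mathbb E\,\mathcal S(\alpha_t).$$
This is (K). ∎

**Where the original proof fails.** Its perturbation lemma takes $\mathcal F^*$ to be $1/(\lambda N^2)$-smooth. However, $\mathcal F^*$ is $\mu/N$-strongly convex, and $\mu/N>1/(\lambda N^2)$ under (H). The contribution of the conjugate losses, which is $qJ$ in (7), is missing.

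Its update lemma also has no term in $g$. Such a term is needed: in the example above, $\alpha=\alpha^\star$ and a centred Gaussian $v$ are consistent in expectation, yet the update almost surely increases $\mathcal S$.

Changing $C$ or the noise distribution cannot restore the rate while $\alpha$ is public.

**Proposition 3** (Cost of releasing $\alpha$). *Let $X=I_N$, $\lambda N\ge1$ and $\ell_j(z)=(z-y_j)^2/2$. For every $(\epsilon,\delta)$-DP mechanism with output $\alpha$, some $y\in\{\pm1\}^N$ has*
$$\mathbb E\,\mathcal S(\alpha)\ge\frac{1-\delta}{8(1+e^\epsilon)}.$$

*Proof.* Here $\alpha_j^\star=y_j/(1+1/(\lambda N))$ has sign $y_j$ and magnitude at least $1/2$. Draw $y$ uniformly, and let $p_j=\Pr[\operatorname{sign}\alpha_j\ne y_j]$, with $\operatorname{sign}0=1$. Flipping $y_j$ and averaging the DP inequality gives $1-p_j\le e^\epsilon p_j+\delta$. Finally, $\mathbb E\,\mathcal S(\alpha)\ge\frac1{2N}\mathbb E\|\alpha-\alpha^\star\|^2\ge\frac1{8N}\sum_jp_j$. ∎

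## 6 Related Work

**Private coordinate descent.** The algorithm, the parameter $\kappa$ and the division into two steps are due to Damaskinos et al. (2021). We know of no other proof of their utility theorem and no earlier correction. Mangold et al. (2022) and Maranjyan, Sadiev, and Richtárik (2024) analyze primal methods that perturb coordinate gradients. Cyffers, Bellet, and Basu (2023) analyze noisy block-wise fixed-point iterations. These results concern other algorithms, without the accumulating discrepancy (5).

**Coordinate descent.** The original proof follows the duality-gap analyses of Shalev-Shwartz and Zhang (2013) and Ma et al. (2015). The weight $s$ and the separable subproblem come from those works. Comparing the update with a point on the segment towards the optimum is a known technique, which we take from Nesterov (2013) and Richtárik and Takáč (2014). What we add to it is the use of (4) to handle scaling and inconsistency together. Tappenden, Richtárik, and Gondzio (2016) study inexact updates in general. Hsieh, Yu, and Dhillon (2015) interpret an inconsistent auxiliary vector, caused there by asynchrony, as a perturbation of the objective.

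**Hidden local state.** In Theorem 1, each record's state depends only on that record and a privately computed public transcript. This idea is borrowed from the billboard model of Hsu et al. (2014).

## 7 Conclusion

The utility of DP-SCD follows from one expansion of a square, strong convexity and a variance computation. The resulting bound contains a term that the published guarantee omits, and that term is unavoidable when the dual vector is perturbed. Keeping the dual vector secret and unperturbed removes the term and gives the claimed rate.

## Appendix A: An Explicit Scaling Factor

Theorem 2 inherits (K) from the original statement, and (K) is hard to verify in advance. For the hidden-dual variant it can be dropped.

**Proposition 4.** *Let $\nu=0$, $qs>1/2$ and $C\ge4G$, where $G=\max_j|\ell_j'(0)|$. Then, without assuming (K),*
$$\mathbb E\,\mathcal S(\alpha_T)\le(2^{-T}+p)\,\mathcal S(0)+\frac{C^2\sigma^2T^2}{2\mu\lambda^2N^2},\qquad p=2NT\exp\Big(-\frac{(\mu\lambda N)^2}{16T^3\sigma^2}\Big).$$

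For fixed $\mu,\lambda,C,\epsilon,\delta$, and with $T$ and $\sigma$ as in Corollary 1, this bound is again $O(U)$ as $N\to\infty$.

*Proof.* As before, $qs>1/2$ implies $\mu\lambda>1$. Strong convexity of $\mathcal F$ gives $\|\theta^\star\|\le\|\nabla\mathcal F(0)\|/\lambda\le G/\lambda$. Hence $\|\alpha^\star\|_\infty\le G+G/(\mu\lambda)\le C/2$.

Let $d_t=\alpha_t-\alpha^\star$. The optimality conditions for $\zeta_j$ and $\alpha_j^\star$ are
$$-\frac{x_j^\top v_t}{\lambda N}-b\zeta_j\in\partial h_j(\alpha_{t,j}+\zeta_j),\qquad-\frac{x_j^\top X\alpha^\star}{\lambda N}\in\partial h_j(\alpha_j^\star).$$
Since $\partial h_j$ is $\mu$-strongly monotone,
$$(\mu+b)\,|d_{t,j}+\zeta_j|\le\Big|b\,d_{t,j}-\frac{x_j^\top Xd_t}{\lambda N}-g_{t,j}\Big|\le\Big(b+\frac1\lambda\Big)\|d_t\|_\infty+|g_{t,j}|.$$
The number $d_{t+1,j}$ lies between $d_{t,j}$ and $d_{t,j}+\zeta_j$, and $1/\lambda<\mu$. Therefore
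$$\|d_{t+1}\|_\infty\le\|d_t\|_\infty+\|g_t\|_\infty/\mu .$$

By (5), each $g_{t,j}$ depends only on the noise $(\xi_k)$, and is a centred Gaussian of variance at most $T\tau^2/(\lambda N)^2$. A union bound shows that, with probability at least $1-p$, we have $|g_{t,j}|\le\mu C/(2T)$ for all $t<T$ and all $j$. On this event $\|d_t\|_\infty\le C$ throughout, whatever the mini-batches are.

Now condition on $(\xi_k)$, which is independent of the mini-batches. Apply Lemma 1 at every iteration, with $\gamma=s$ on this event and $\gamma=0$ off it. Taking expectations gives
$$\mathbb E\,\mathcal S(\alpha_T)\le(2^{-T}+p)\,\mathcal S(0)+\sum_{t<T}\frac{\mathbb E\|g_t\|^2}{2\mu N},$$
and (6) completes the proof. ∎
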